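\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\newcommand{\bt}{\tilde b}

\title{A short proof of exponential attitude tracking with gyro bias estimation under explicit gain conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the continuous and the switching attitude controllers with gyro bias estimation of Esp\'indola-L\'opez and Tang. Their contraction analysis is replaced by one scalar differential inequality and, at the switches, by the triangle inequality. Under explicit gain conditions, with a hysteresis half-width in $(0,1)$ and a filter gain above a threshold set by the initial error, the switching controller is proved to track exponentially from any initial condition, with a uniform rate and finitely many switches. Under conditions of the same kind, the continuous controller tracks exponentially unless it reaches the quaternion at which it is undefined. The original tracking theorems put no condition on the positive controller gains, and in that form they are false: a solution with constant nonzero attitude error is constructed. The gain conditions given here are sufficient and are not claimed to be sharp.
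\end{abstract}

\section{Introduction}
A spacecraft that points an instrument or an antenna must follow a prescribed attitude, often with a gyro whose readings are biased. Two obstacles stand in the way of a global result. The first is topological: no continuous time-invariant feedback makes one attitude globally asymptotically stable \cite{bhat}. A standard remedy is to choose between the two quaternions of the desired attitude by hysteresis \cite{mayhew}. The second is that the bias must be estimated inside a nonlinear loop.

Asymptotic tracking with a bias observer was obtained in \cite{thienel,mayhew}. Hybrid designs have also given exponential tracking \cite{lee,lagr}, exponential attitude and bias estimation \cite{berkane}, and finite-time tracking \cite{gui}. Esp\'indola-L\'opez and Tang \cite{source} coupled a bias observer to a controller built on the quaternion logarithm. They stated global exponential convergence for a continuous law and for its unwinding-free switching version (Theorems 7 and 8 there). Their argument constructs virtual systems and applies four theorems of contraction analysis \cite{lohmiller}, on contraction, partial contraction, hierarchies and switching. The closest direct argument is their later Lyapunov proof \cite[Theorem 4.2]{vector}. It concerns a different controller, without switching, and assumes that the observer rate dominates a coupling term.

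This paper gives a direct proof for the controllers of \cite{source}, using no stability theorem. There are three contributions. First, one square is added to the quadratic form that serves as the metric in \cite{source}. The sum decays exponentially by two applications of Young's inequality, provided the gains satisfy \eqref{eq:C1}. Second, a multiple of the error angle is added to the square root of this sum. Under a further gain condition \eqref{eq:C2}, the result does not increase at a switch, however fast the spacecraft turns. This gives the main result, Theorem \ref{thm:switch}, for any hysteresis half-width in $(0,1)$. Both conditions hold for arbitrary positive definite gain matrices once the scalar controller gain is small enough. As in \cite[Lemma 5]{source}, the filter gain must be large relative to the motion; here the threshold is computed from the initial error.

Third, the two theorems of \cite{source} are shown to be false as printed, so what is proved here is a corrected statement and not the literal one. Without a gain condition the attitude error can stay constant forever. Moreover, the continuous law can run into its singularity, and no constant filter gain gives an exponential estimate uniform over all initial errors.

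Section 2 fixes the model. Sections 3, 4 and 5 treat the observer, the continuous controller and the switching controller. Section 6 contains the counterexamples, on which the proofs do not depend, and Section 7 concludes.

\section{Problem Formulation and Notation}

\subsection{Rotational Dynamics}
Norms are Euclidean or induced, $S(u)v=u\times v$, and $\hat 1=[1,0,0,0]^T$. The attitude is a unit quaternion $q=[q_0,q_v^T]^T\in\mathcal S^3$ with rotation matrix $R(q)=I+2q_0S(q_v)+2S^2(q_v)$. With inertia $M=M^T>0$, angular velocity $\omega$ and torque $\tau$,
\begin{equation}\label{eq:plant}
\dot q=\tfrac12J(q)\omega,\qquad M\dot\omega=S(M\omega)\omega+\tau,\qquad
J(q)=\begin{bmatrix}-q_v^T\\ q_0I+S(q_v)\end{bmatrix}.
\end{equation}
The map $J$ is linear on $\mathbb R^4$ and satisfies
\begin{equation}\label{eq:J}
J^T(x)J(x)=\|x\|^2I,\qquad J^T(x)y=-J^T(y)x .
\end{equation}

\subsection{Measurements}
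The measured signals are $q$ and $\omega_g=\omega+b$, where the bias $b$ is constant. For an estimate $\hat b$, put $\bt=\hat b-b$ and $\hat\omega=\omega_g-\hat b=\omega-\bt$.

\subsection{Tracking Errors and Control Objective}
The reference is smooth, with $\dot q_d=\frac12J(q_d)\omega_d$ and $\|\omega_d\|\le\bar\omega_d$. Let $e=q_d^{-1}\otimes q=[e_0,e_v^T]^T$. For a gain $\lambda>0$ (called $\lambda_c$ in \cite{source}), define
\begin{equation}\label{eq:defs}
z=\ln e=\arccos(e_0)\frac{e_v}{\|e_v\|},\qquad w=R^T(e)\omega_d,\qquad
\omega_r=w-2\lambda z,\qquad s=\omega-\omega_r .
\end{equation}
With $\ln\hat1=0$, the logarithm is smooth for $e\ne-\hat1$, and $\|z\|<\pi$. The kinematics of the rotation vector $2z$ \cite{shuster} are $\dot z=\frac12G(\omega-w)$, where
\[
G=I+S(z)+\frac{1-\|z\|\cot\|z\|}{\|z\|^2}S^2(z).
\]
Since $Gz=G^Tz=z$,
\begin{equation}\label{eq:z}
\dot z=-\lambda z+\tfrac12Gs,\qquad \tfrac{d}{dt}\|z\|^2=-2\lambda\|z\|^2+z^Ts .
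\end{equation}
The objective is exponential decay of $z$, $s$ and $\bt$. This gives tracking, because $\|R(e)-I\|\le2\|z\|$ and hence
\begin{equation}\label{eq:equiv}
\|s-(\omega-\omega_d)\|\le2(\lambda+\bar\omega_d)\|z\|,\qquad
\tfrac2\pi\|z\|\le\|e-\hat1\|\le\|z\| .
\end{equation}

\section{Gyro Bias Observer}
With $K_o=K_o^T>0$ and $\gamma>0$, the observer used in closed loop in \cite{source} is
\begin{equation}\label{eq:obs}
\begin{aligned}
\hat b&=\bar b-K_oJ^T(q_f)q-2\lambda Mz,\\
\dot{\bar b}&=A\hat\omega+\gamma K_oJ^T(q)q_f-2\lambda^2Mz,\qquad A:=\tfrac12K_oJ^T(q_f)J(q),\\
\dot q_f&=\gamma(q-q_f),\qquad q_f(0)=q(0).
\end{aligned}
\end{equation}
Fix $\epsilon>0$ such that $\lambda_o:=\lambda_{\min}(K_o)-\epsilon\|K_o\|>0$. Put $P=MG$ and
\[
\eta=\bt+2\lambda Mz=\bar b-K_oJ^T(q_f)q-b .
\]

\begin{lemma}\label{lem:obs}
\emph{\textbf{(Observer errors):}} Along \eqref{eq:plant} and \eqref{eq:obs},
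\begin{equation}\label{eq:b}
\dot\eta=-A\bt-2\lambda^2Mz,\qquad \dot{\bt}=-A\bt-\lambda Ps,
\end{equation}
and $2\|A\|\le\|K_o\|$. Whenever $\|q-q_f\|\le\epsilon$, one has $2\bt^TA\bt\ge\lambda_o\|\bt\|^2$. If $\|\omega\|\le\Omega$ on $[0,T]$, then $\|q-q_f\|\le\Omega/(2\gamma)$ on $[0,T]$.
\end{lemma}
\begin{proof}
By \eqref{eq:J}, the derivative of $K_oJ^T(q_f)q$ is $A\omega+\gamma K_oJ^T(q)q_f$. Subtracting it from $\dot{\bar b}$ gives $\dot\eta$, and \eqref{eq:z} then gives $\dot{\bt}$. The bounds on $A$ follow from $\|q_f\|\le1$ and $2A=K_o+K_oJ^T(q_f-q)J(q)$. Finally, $(q-q_f)(t)=\int_0^t\exp(-\gamma(t-r))\,\dot q(r)\,dr$ and $\|\dot q\|=\|\omega\|/2$.
\end{proof}

\section{Continuous Tracking Controller with Bias Estimation}
Let $K_c=K_c^T>0$ and $P_a=\frac12(P-P^T)$. The control law of \cite{source} is\footnote{The signal $\alpha$ is $\dot{\hat\omega}_r$ of \cite[(35)]{source}, since $2\lambda^2z+\lambda G\omega_r=\lambda Gw$. Equation (34) there prints $P$ for $P_a$; its proof and the switching law (51) both use $P_a$.}
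\begin{equation}\label{eq:ctrl}
\begin{aligned}
\tau&=M\alpha-S(M\hat\omega)\omega_r-\tfrac12G^Tz-(K_c-2\lambda P_a)(\hat\omega-\omega_r),\\
\alpha&=R^T(e)\dot\omega_d+S(w)\hat\omega-\lambda G(\hat\omega-w).
\end{aligned}
\end{equation}
Since $\dot w=R^T(e)\dot\omega_d+S(w)\omega$, one has $\alpha-\dot\omega_r=(\lambda G-S(w))\bt$. Substituting this and $\hat\omega-\omega_r=s-\bt$ in \eqref{eq:plant} gives
\begin{equation}\label{eq:s}
M\dot s=\big(S(M\omega)+2\lambda P_a-K_c\big)s-\tfrac12z+(\lambda P^T-F)\bt,
\qquad F=S(\omega_r)M+MS(w)-K_c .
\end{equation}
The equations for $z$, $\bt$ and $s$ are those found in \cite{source}.

Write $m=\|M\|$ and $k_c=\lambda_{\min}(K_c)$, and define the constants
\[
f=\|K_c\|+2m(\bar\omega_d+\pi\lambda),\qquad c=m(\|K_o\|+2\lambda),\qquad \mu=\frac{\lambda_o}{2\lambda c^2}.
\]
Note that $\|F\|\le f$. The first gain condition is
\begin{equation}\label{eq:C1}
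\nu:=\Big(1+\frac\mu2\Big)\lambda_o-\frac{f^2}{k_c}>0. \tag{C1}
\end{equation}
Set
\[
V=\|z\|^2+s^TMs+\|\bt\|^2+\mu\|\eta\|^2,\qquad
\kappa=\min\Big\{\frac\lambda2,\ \frac{k_c}{m},\ \frac{\nu}{1+2\mu}\Big\}.
\]
By \eqref{eq:defs}, $\|\omega\|\le\Omega(\sqrt V)$, where $\Omega(r):=\bar\omega_d+2\pi\lambda+r/\sqrt{\lambda_{\min}(M)}$.

\begin{lemma}\label{lem:V}
\emph{\textbf{(Dissipation):}} Under \eqref{eq:C1}, $\dot V\le-\max\{\kappa V,\ k_c\|s\|^2\}$ whenever $\|q-q_f\|\le\epsilon$.
\end{lemma}
\begin{proof}
Differentiate along \eqref{eq:z}, \eqref{eq:b} and \eqref{eq:s}. The matrix $S(M\omega)+2\lambda P_a$ is skew-symmetric, and the terms in $z^Ts$ and $\bt^TPs$ cancel, so
\begin{align*}
\tfrac d{dt}\big(\|z\|^2+s^TMs+\|\bt\|^2\big)&=-2\lambda\|z\|^2-2s^TK_cs-2s^TF\bt-2\bt^TA\bt,\\
\tfrac d{dt}\|\eta\|^2&=-2\bt^TA\bt-4\lambda(Mz)^T(A+\lambda I)\bt-8\lambda^3\|Mz\|^2 .
\end{align*}
By Lemma \ref{lem:obs},
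\[
\dot V\le-2\lambda\|z\|^2-2k_c\|s\|^2-(1+\mu)\lambda_o\|\bt\|^2+2f\|s\|\|\bt\|+2\mu\lambda c\|z\|\|\bt\| .
\]
The last two terms are at most $k_c\|s\|^2+(f^2/k_c)\|\bt\|^2$ and $\lambda\|z\|^2+\frac12\mu\lambda_o\|\bt\|^2$, respectively. Therefore
\[
\dot V\le-\lambda\|z\|^2-k_c\|s\|^2-\nu\|\bt\|^2 .
\]
Finally, $\|\eta\|^2\le2\|\bt\|^2+8\lambda^2m^2\|z\|^2$ and $8\mu\lambda^2m^2=4\lambda\lambda_o/(\|K_o\|+2\lambda)^2\le1$. Hence $V\le2\|z\|^2+m\|s\|^2+(1+2\mu)\|\bt\|^2$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:cont}
\emph{\textbf{(Exponential convergence of the continuous controller):}}
Assume \eqref{eq:C1}. Take any initial condition with $e(0)\neq-\hat1$ and any $\gamma>\Omega(\sqrt{V(0)})/(2\epsilon)$. The solution of \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:ctrl} satisfies $V(t)\le V(0)\exp(-\kappa t)$ as long as it exists. Either $e$ reaches $-\hat1$, where the law is undefined, in finite time, or the solution exists for all $t\ge0$ and $e\to\hat1$, $\omega-\omega_d\to0$, $\hat b\to b$ exponentially. The first case cannot occur if $V(0)<\pi^2$.
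\end{theorem}
\begin{proof}
Up to the first time at which $\|q-q_f\|=\epsilon$, Lemma \ref{lem:V} gives the estimate, so $\|\omega\|\le\Omega(\sqrt{V(0)})$. Lemma \ref{lem:obs} then gives $\|q-q_f\|<\epsilon$ at that time, so there is no such time. Thus $\omega$, $\bar b$, $q_f$ and $\dot e$ are bounded, and the solution continues unless $e\to-\hat1$, that is, $\|z\|\to\pi$. The rest follows from $\|z\|^2\le V$ and \eqref{eq:equiv}.
\end{proof}

\begin{rmk}[The added square]
The first three terms of $V$ are the metric of \cite{source}, and the use of $s$ with skew-symmetry goes back to \cite{slotine}. To absorb $s^TF\bt$ one would like to give $\|\bt\|^2$ a large weight, as in a cascade. That destroys the cancellation of $\bt^TPs$, and $P$ is unbounded near $e=-\hat1$. For the same reason, the hierarchy theorem cannot be applied, as it is in \cite{source}, after the skew-symmetric part has been discarded. The variable $\eta$ can carry the weight because its equation contains neither $P$ nor $s$. Without this square the computation requires $\lambda_ok_c>f^2$, a condition of the type used in \cite{vector}.
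\end{rmk}

\section{Unwinding-Free Tracking Controller}
The switching law of \cite{source} uses the hysteresis of \cite{mayhew}. Let $0<\delta<1$. The variable $h\in\{-1,1\}$ starts with $h(0)e_0(0)\ge0$ and changes sign when $he_0$ reaches $-\delta$. In \eqref{eq:defs}, \eqref{eq:obs} and \eqref{eq:ctrl}, $e$ is replaced by $he$, so that $z=\ln(he)$.

Between switches, Lemmas \ref{lem:obs} and \ref{lem:V} apply unchanged. At a switch $q$, $\omega$, $\bar b$ and $q_f$ are continuous, and so are $w$ and $\eta$. In particular, the filter bound of Lemma \ref{lem:obs} holds across switches. However, $z$, $s$ and $\bt$ jump, and $V$ may increase. Define
\[
U=\sqrt V+\theta\|z\|,\qquad \theta=\tfrac12\sqrt{\kappa k_c}.
\]
The second gain condition is
\begin{equation}\label{eq:C2}
\pi\lambda\sqrt{m+m^2}\le\theta\delta. \tag{C2}
\end{equation}

\begin{theorem}\label{thm:switch}
\emph{\textbf{(Exponential convergence of the switching controller):}}
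Assume $0<\delta<1$, \eqref{eq:C1} and \eqref{eq:C2}. Take any $q(0)\in\mathcal S^3$, any $\omega(0),\hat b(0)\in\mathbb R^3$, and any $\gamma>\Omega(U(0))/(2\epsilon)$. Then the solution exists for all $t\ge0$, switches finitely often, and satisfies
\begin{equation}\label{eq:U}
U(t)\le U(0)\exp(-\kappa t/4).
\end{equation}
Consequently $E=\|e-h\hat1\|+\|\omega-\omega_d\|+\|\hat b-b\|$ satisfies $E(t)\le CE(0)\exp(-\kappa t/4)$, where $C$ and $\kappa$ depend neither on the initial condition nor on $\gamma$.
\end{theorem}
\begin{proof}
The proof has three steps: flows, switches and continuation.

First, consider the flow while $\|q-q_f\|\le\epsilon$. The maximum in Lemma \ref{lem:V} is at least $\kappa V$, and at least the geometric mean $2\theta\sqrt V\|s\|$ of its two entries. Averaging these bounds and using \eqref{eq:z} gives, for almost all $t$,
\[
\tfrac d{dt}\sqrt V\le-\tfrac\kappa4\sqrt V-\tfrac\theta2\|s\|,\qquad
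\tfrac d{dt}\|z\|\le-\lambda\|z\|+\tfrac12\|s\| .
\]
Both functions are locally Lipschitz, being norms of smooth functions. Adding gives $\dot U\le-\kappa U/4$.

Second, at a switch $z=(\frac\pi2+\arcsin\delta)n$ for a unit vector $n$, and
\[
z^+=z-\pi n,\qquad s^+=s-2\pi\lambda n,\qquad \bt^+=\bt+2\pi\lambda Mn,\qquad\eta^+=\eta .
\]
Thus $\|z\|$ drops by $2\arcsin\delta\ge2\delta$. Now $\sqrt V$ is the norm of $(z,M^{1/2}s,\bt,\sqrt\mu\,\eta)$. Its first block becomes shorter, so by the triangle inequality in the other blocks it grows by at most $2\pi\lambda\sqrt{m+m^2}$. By \eqref{eq:C2}, $U^+\le U$.

Third, \eqref{eq:U} therefore holds up to the first time at which $\|q-q_f\|=\epsilon$. Until then $\|\omega\|\le\Omega(U(0))$, so Lemma \ref{lem:obs} shows that there is no such time. Hence $\dot e$ is bounded. Since $he_0$ travels from $\delta$ to $-\delta$ between consecutive switches, these cannot accumulate. The state is bounded and $he_0\ge-\delta>-1$, so the solution exists for all $t\geq 0$. Switching stops once $U<\pi/2$. Finally, by \eqref{eq:equiv} applied to $he$, each of $U$ and $E$ is at most a constant times the other.
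\end{proof}

\begin{rmk}[Choice of gains]
Fix any $M$, $\bar\omega_d$, $K_c$, $K_o$, $\epsilon$ and $\delta$ as above. As $\lambda\to0$, $f$ stays bounded, $\mu\to\infty$ and $\nu/(1+2\mu)\to\lambda_o/4$. So for small $\lambda$, \eqref{eq:C1} holds, $\kappa=\lambda/2$, and \eqref{eq:C2} reads
\[
8\pi^2m(1+m)\lambda\le k_c\delta^2,
\]
which also holds. Alternatively, fix any $\lambda$, choose $K_c$ to satisfy this inequality, and take $K_o=k_oI$ with $\epsilon<1$. As $k_o\to\infty$, $\mu\to0$ and $\nu\to\infty$, so again both conditions hold.
\end{rmk}

\begin{rmk}[One tuning for all initial conditions]
Only $\gamma$ depends on the initial error. A small change of the filter, borrowed from funnel control \cite{funnel}, removes this dependence. Put $y=\|q-q_f\|$ and use $\gamma=\gamma_0/(\epsilon-y)$ throughout \eqref{eq:obs}, with any $\gamma_0>0$. Equations \eqref{eq:b} and the bounds on $A$ do not use that $\gamma$ is constant. So while $y<\epsilon$, \eqref{eq:U} holds and $\|\omega\|\le\Omega_0:=\Omega(U(0))$. Then $\dot y\le\Omega_0/2-\gamma_0y/(\epsilon-y)$ almost everywhere, which gives $y\le\epsilon\Omega_0/(\Omega_0+2\gamma_0)<\epsilon$. Under \eqref{eq:C1} and \eqref{eq:C2}, this single design therefore satisfies the conclusions of Theorem \ref{thm:switch} from every initial condition.
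\end{rmk}

\begin{rmk}[The hysteresis width]
For $\delta\ge1$ no switch occurs before the singularity, and Theorem \ref{thm:cont} applies to $he$. For $\delta=0$ the rule of \cite{source} sets $h^+=1$ at $e_0=0$. A solution that arrives there with $h=1$ and $\dot e_0<0$ can then neither flow nor change $h$.
\end{rmk}

\section{Counterexamples}
Two examples are given. The first shows that Theorems 7 and 8 of \cite{source} fail without a condition relating the gains to $\bar\omega_d$, however accurate the filter is. It includes the values of $M$, $K_c$, $K_o$ and $\lambda$ simulated there, with another reference and a large filter gain.

\begin{proposition}\label{prop:stuck}
\emph{\textbf{(A constant attitude error):}}
Let $M=m_0\,\mathrm{diag}(1,2,3)$, $K_o=k_oI$, $K_c>0$ and $\lambda>0$, with $12\lambda m_0\ne k_o$. There is $W>0$ with the following property. For every sufficiently small $\epsilon$ and every $\gamma>W/(2\epsilon)$, there are a smooth reference with $\|\omega_d\|\le W$ and a solution of both closed loops, with $h\equiv1$, along which $\|q-q_f\|<\epsilon$ and $z=\frac12[1,1,1]^T$ for all $t\ge0$.
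\end{proposition}
\begin{proof}
Fix this $z$ and the corresponding $e$. Since $e_0>0$, no switch occurs. We seek a solution with $\omega=w$, that is, $s=2\lambda z$. Then \eqref{eq:z} holds, while \eqref{eq:b} and \eqref{eq:s} become
\begin{equation}\label{eq:ce}
\dot{\bt}=-A\bt-2\lambda^2Mz,\qquad L(\bt)w+\ell(\bt)=0 .
\end{equation}
Here $L(\bt)=S(M\bt)+MS(\bt)-2\lambda S(z)M$, and $\ell$ is affine and independent of $w$. At $\bt_*=-4\lambda^2Mz/k_o$, with $\rho=2\lambda m_0/k_o$,
\[
L(\bt_*)=-\lambda m_0\begin{bmatrix}0&-2-12\rho&3+6\rho\\ 1+15\rho&0&-3-3\rho\\ -1-10\rho&2+4\rho&0\end{bmatrix}.
\]
The bracketed matrix has determinant $12\rho(1-6\rho)\neq0$. So $w(\bt)=-L(\bt)^{-1}\ell(\bt)$ is smooth and bounded by some $W$ on a closed ball of radius $r>0$ about $\bt_*$.

Let $\epsilon(\|\bt_*\|+r)<r$. Solve the first equation of \eqref{eq:ce} together with $\dot q=\frac12J(q)w(\bt)$ and the filter, from $\bt(0)=\bt_*$ and $q_f(0)=q(0)=\hat1$. While $\bt$ is in the ball, $\|q-q_f\|\le W/(2\gamma)<\epsilon$, so $\|2A-k_oI\|\le k_o\epsilon$. On the boundary of the ball,
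\[
2(\bt-\bt_*)^T\dot{\bt}\le k_or\big(-r+\epsilon(\|\bt_*\|+r)\big)<0 .
\]
Hence $\bt$ stays in the ball for all $t\geq 0$. Put $\omega=w(\bt)$ and $q_d=q\otimes e^{-1}$, so that $\omega_d=R(e)\omega$. Define $\bar b$ by the first line of \eqref{eq:obs} with $\hat b=b+\bt$. The substitutions leading to \eqref{eq:b} and \eqref{eq:s} are reversible, so this is a closed-loop solution.
\end{proof}

The second example concerns the singularity and the filter gain. It applies, in particular, to small $\lambda$ satisfying \eqref{eq:C1} and \eqref{eq:C2}.

\begin{proposition}\label{prop:spin}
\emph{\textbf{(A fast initial spin):}}
Let $M=K_c=K_o=I$, $q_d\equiv q(0)=\hat1$, $\omega(0)=vn$ with $v>0$ and $\|n\|=1$, and $\bar b(0)=\omega_g(0)$. For both controllers $\|\tau\|\le C_0(1+\gamma)$, where $C_0$ depends only on $\lambda$. Consequently:
\begin{enumerate}
\item the continuous loop reaches $e=-\hat1$ in finite time if $v^2>4\pi C_0(1+\gamma)$;
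\item for fixed $\gamma$, the switching loop obeys no estimate $E(t)\le CE(0)\exp(-at)$ with $C,a>0$ independent of $v$.
\end{enumerate}
\end{proposition}
\begin{proof}
By uniqueness, $\omega$, $z$, $u:=\omega_g-\bar b$ and the vector parts of $q$ and $q_f$ stay parallel to $n$. Then
\[
\dot\omega=\tau=-(1+\lambda)\hat\omega-(\tfrac12+2\lambda)z,\qquad
A\hat\omega=\tfrac12(q_f^Tq)\hat\omega,\qquad \|\hat\omega-u\|\le1+2\pi\lambda .
\]
So $\dot u=-(1+\lambda+\frac12q_f^Tq)u+d$, where $\|d\|\le C_1(1+\gamma)$ and $C_1$ depends only on $\lambda$. The coefficient in parentheses is at least $\frac12$ and $u(0)=0$. Thus $\|u\|\le2C_1(1+\gamma)$, which bounds $\tau$. It follows that $n^T\omega(t)\ge v-C_0(1+\gamma)t$. In the first case, integrating $\dot z=\omega/2$ up to $t=4\pi/v$ would give $\|z\|>\pi$. In the second, $E(0)=2v$ and $\liminf_{v\to\infty}E(t)/E(0)\ge\frac12$ for every fixed $t$.
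\end{proof}

The threshold for $\gamma$ in Theorem \ref{thm:cont} grows linearly in $v$, so the exceptional case of that theorem does occur.

\section{Conclusions}
Exponential tracking for the controllers of \cite{source} has been derived from one dissipation inequality and one estimate at the switches. For the switching controller with $0<\delta<1$, the result covers every initial condition under \eqref{eq:C1}, \eqref{eq:C2} and a lower bound on the filter gain that depends on the initial error. For the continuous controller, \eqref{eq:C1} and a similar bound suffice for every solution that avoids the singularity. The unconditional statements are false.

The gain conditions are conservative; for instance, the values simulated in \cite{source} do not satisfy \eqref{eq:C1}. The exact set of stabilizing gains is not determined here. Neither is the question whether one constant filter gain can give convergence from all initial conditions with non-uniform constants.

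\end{document}
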